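# CRITICAL MULTIPLIERS AND THE ACTIVE-SET NEWTON METHOD FOR MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a solution of a mathematical program with complementarity constraints (MPCC) satisfy MPCC-LICQ and the piecewise second-order sufficient condition (SOSC). Its Lagrange multipliers form a ray, and the standard SOSC may fail on an initial segment of that ray. The convergence theory of the active-set Newton method of Izmailov and Solodov excludes this segment. We prove that the ray contains only finitely many critical multipliers, and we establish a sharp error bound near each of them. It follows that the local method converges quadratically near every multiplier if its identification exponent satisfies $\theta<1/2$, and that this range is sharp for identification. The globalized methods can nevertheless fail to accelerate. For $C^4$ data, every simple critical multiplier attracts full-step SQP and Fischer–Burmeister Newton iterates from an open set, at the linear rate $1/2$. Generically, such a multiplier exists whenever the segment has positive length. Along these iterates the active-set step is never tried if $\theta>1/2$. If $\theta\le1/2$ and a suitable cubic term is added to the objective, the step uses the correct active set but is always rejected, because it increases the KKT residual. Taking $\theta<1/2$ and allowing one correction step restores quadratic convergence whenever the iterates accumulate at any point of the ray.

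**Key words.** mathematical program with complementarity constraints, critical multiplier, error bound, active-set identification, semismooth Newton method, Maratos effect

**AMS subject classifications.** 90C30, 90C33, 49M15, 65K05

## 1. Introduction

This paper concerns the *mathematical program with complementarity constraints* (MPCC)

$$\min f(x)\quad\text{s.t.}\quad G(x)\ge0,\ \ H(x)\ge0,\ \ \langle G(x),H(x)\rangle\le0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $G,H:\mathbf R^n\to\mathbf R^m$ have locally Lipschitz second derivatives. We need some notation before stating the question.

Put $c=(c_1,\dots,c_{2m})=(G,H)$, $c^*=(H,G)$, and $c_0=-\langle G,H\rangle$. For $j\ge1$, let $j^*$ be the index paired with $j$, so that $c^*_j=c_{j^*}$. For $u=(x,\lambda)$ with $\lambda=(\lambda_0,\dots,\lambda_{2m})$, the Lagrangian is $L(u)=f(x)-\sum_{j=0}^{2m}\lambda_jc_j(x)$. The solutions of the Karush–Kuhn–Tucker (KKT) system are the zeros of either of the mappings

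$$\Phi_{NR}(u)=\big(L_x(u),(\min\{\lambda_j,c_j(x)\})_{j=0}^{2m}\big),\qquad \Phi_{FB}(u)=\big(L_x(u),(\phi(\lambda_j,c_j(x)))_{j=0}^{2m}\big),$$

where $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ is the Fischer–Burmeister function. All norms are Euclidean. The residuals $r(u)=\|\Phi_{NR}(u)\|$ and $\|\Phi_{FB}(u)\|$ agree up to constant factors [18].

For a feasible point $\bar x$, let $g_j=c_j'(\bar x)$ and

$$A=\{j\ge1\mid c_j(\bar x)=0\},\qquad B=\{j\in A\mid j^*\in A\}.$$

The point is *strongly stationary* if $f'(\bar x)=\sum_{j\in A}\bar\mu_jg_j$ with $\bar\mu_j\ge0$ for $j\in B$. We set $\bar\mu_j=0$ for $j\notin A$. The constraint qualification *MPCC-LICQ* requires $g_j$, $j\in A$, to be linearly independent. In this case [12, Proposition 1.1], the KKT pairs with primal part $\bar x$ form the ray

$$\bar u(\nu)=\big(\bar x,\ \nu,\ \bar\mu+\nu c^*(\bar x)\big),\qquad \nu\ge\bar\nu=\max\Big\{0,\ \max_{j\in A\setminus B}\frac{-\bar\mu_j}{c_{j^*}(\bar x)}\Big\}. \tag{1.2}$$

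Let $d(u)$ be the distance from $u$ to this ray. We use the notation $\bar u(\nu)$ for every real $\nu$. Differentiation gives

$$L_x(\bar u(\nu))=0,\qquad L_{xx}(\bar u(\nu))=Q+\nu J, \tag{1.3}$$

where $Q=f''(\bar x)-\sum_{j\in A}\bar\mu_jc_j''(\bar x)$ and $J=\sum_{j=1}^{2m}g_jg_{j^*}^T$. With $D=\{j\in B\mid\bar\mu_j=0\}$, the critical cone is

$$C=\{\xi\mid\langle g_j,\xi\rangle=0\ \ (j\in A\setminus D),\quad \langle g_j,\xi\rangle\ge0\ \ (j\in D)\}.$$

On $C$, every term of $J[\xi,\xi]=\sum_j\langle g_j,\xi\rangle\langle g_{j^*},\xi\rangle$ is nonnegative. The *piecewise second-order sufficient condition* (piecewise SOSC) reads

$$Q[\xi,\xi]>0\quad\text{for all }\xi\in C\setminus\{0\}\text{ with }J[\xi,\xi]=0. \tag{1.4}$$

Our standing assumption is the following.

**(A)** *The point $\bar x$ is strongly stationary and satisfies MPCC-LICQ and piecewise SOSC (1.4).*

The standard SOSC at $\bar u(\nu)$ means that $Q+\nu J$ is positive on $C\setminus\{0\}$. Under (A), either it holds on the whole ray, or there is $\hat\nu\ge\bar\nu$ such that it holds exactly for $\nu>\hat\nu$ [12, section 1].

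Izmailov and Solodov [12] estimate $A$, following [3], by

$$I(u)=\{j\ge1\mid c_j(x)\le r(u)^\theta\},\qquad\theta\in(0,1), \tag{1.5}$$

and apply Newton's method with these constraints treated as equalities. They globalize the scheme by combining it with an outer method, such as sequential quadratic programming (SQP) or the semismooth Newton method for $\Phi_{FB}$ (SNM-FB). An active-set step is accepted if it reduces $\|\Phi_{FB}\|$ by a fixed factor. Their quadratic convergence theorems concern multipliers that satisfy the standard SOSC.

However, the limiting multiplier is selected by the outer method. Moreover, the known example in which SQP is slow under (A) is one in which the segment $[\bar\nu,\hat\nu]$ is present [6, section 7.3], [13, section 6]. We therefore ask: *What does the active-set method do on that segment, and is (A) alone enough for the globalized methods to converge quadratically?*

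Several parts of the later literature are relevant. The bound $d=O(r)$ holds precisely near *noncritical* multipliers [14]. Square-root estimates under second-order conditions are familiar in sensitivity analysis [2, 7], and error bounds for MPCC stationarity systems that do not involve $\lambda_0$ appear in [9]. Attraction of Newton iterates to singular or critical solutions was proved under a 2-regularity hypothesis in [8, 11], and extended to constrained and piecewise smooth equations in [4, 5]. The more recent Newton-type methods for MPCC in [10, 16] work with $\bar\mu$ instead of the ray, and their main theorems use strong versions of (1.4).

Our answer, under (A), has three parts. In section 2 we show that there are finitely many critical multipliers and that, near a critical $\bar u(\nu)$,

$$d(u)\,\big(d(u)+|\lambda_0-\nu|\big)=O(r(u)).$$

This estimate is sharp. It implies that the local method works along the entire ray when $\theta<1/2$.

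In sections 3.1 and 3.2 we show that (A) is not enough for the globalized methods, whatever the value of $\theta$. For $C^4$ data, full-step SQP and SNM-FB are attracted to every critical multiplier that is simple in the sense defined there. The basic Newton estimate follows [8, 11]. Here 2-regularity is deduced from (1.4) and simplicity, and the estimate is extended to $\Phi_{FB}$, although $\phi$ is not piecewise smooth. If $\theta>1/2$, the active-set step is then never tried. If $\theta\le1/2$, a cubic change of the objective, which preserves all first and second derivatives at $\bar x$, causes the step to be rejected forever. This is a Maratos effect for the KKT residual. It is consistent with the theorems of [12], since the limiting multiplier violates SOSC.

In section 3.3 we remove the effect by a correction step, in the spirit of the classical second-order correction [15]. The resulting method converges quadratically under (A) at whichever multiplier its iterates accumulate. With SNM-FB as the outer method, it solves no quadratic programs. Section 4 contains examples.

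## 2. The multiplier ray and local algorithms

We call $\nu\ge\bar\nu$, and the corresponding multiplier, *critical* if the system

$$\begin{gathered}(Q+\nu J)\xi=\sum_{j=1}^{2m}\zeta_jg_j,\qquad \zeta_j=0\ \ (j\notin A),\\ \langle g_j,\xi\rangle=0\ \ (j\in A\setminus D),\qquad \min\{\zeta_j,\langle g_j,\xi\rangle\}=0\ \ (j\in D)\end{gathered} \tag{2.1}$$

has a solution $(\xi,\zeta)\in\mathbf R^n\times\mathbf R^{2m}$ with $\xi\ne0$. This is the notion of [14], written for (1.1). Let $N$ be the set of critical values of $\nu$.

**Lemma 2.1.** *Let (A) hold. Every nonzero solution of (2.1) satisfies*

$$\xi\ne0,\qquad (Q+\nu J)[\xi,\xi]=0,\qquad J[\xi,\xi]>0.$$

*In particular, there is an index $l$ with $l,l^*\in D$, $\langle g_l,\xi\rangle>0$, and $\langle g_{l^*},\xi\rangle>0$. If SOSC holds on the whole ray, then $N=\emptyset$. Otherwise $\max N=\hat\nu$.*

*Proof.* If $\xi=0$, then MPCC-LICQ gives $\zeta=0$. Multiplying the first equation of (2.1) by $\xi\in C$ gives $(Q+\nu J)[\xi,\xi]=0$. If $J[\xi,\xi]$ vanished, so would $Q[\xi,\xi]$, contrary to (1.4). A positive term of $J[\xi,\xi]$ provides $l$.

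It follows that SOSC fails at every critical value. Suppose now that SOSC fails somewhere on the ray. The minimum of $(Q+\nu J)[\xi,\xi]$ over unit vectors of $C$ is continuous in $\nu$, so it equals zero at $\hat\nu$. A vector attaining it minimizes $Q+\hat\nu J$ over the polyhedral cone $C$. The optimality conditions for that problem are (2.1). ∎

In the next theorem, (2.3) is known [14], and (2.2) is of the same type as the bounds in [9]. Both come out of the proof of (2.4).

**Theorem 2.2.** *Let (A) hold and let $\nu\ge\bar\nu$. There is $M>0$ such that all $u=(x,\lambda)$ near $\bar u(\nu)$ satisfy*

$$d(u)\le M\big(r(u)+\|\min\{G(x),H(x)\}\|\big), \tag{2.2}$$

$$d(u)\le Mr(u)\qquad\text{if }\nu\notin N, \tag{2.3}$$

$$d(u)\big(d(u)+|\lambda_0-\nu|\big)\le Mr(u)\qquad\text{if }\nu\in N. \tag{2.4}$$

*Proof.* Write $u=\bar u(\lambda_0)+(\xi,0,\zeta)$, and put $t=\|(\xi,\zeta)\|$, $\sigma=\lambda_0-\nu$, and $r=r(u)$. By (1.3),

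$$L_x(u)=(Q+\lambda_0J)\xi-\sum_j\zeta_jg_j+O(t^2). \tag{2.5}$$

For all $j\ge0$ we have $\lambda_j\ge-r$ and $c_j(x)\ge-r$. The inequalities for $\lambda_j$ and (1.2) give $\max\{0,\bar\nu-\lambda_0\}=O(t+r)$, so $d(u)=O(t+r)$. It is therefore enough to prove the three estimates with $t$ in place of $d(u)$.

The inequalities for $c_j$ show that each product $G_i(x)H_i(x)$ is at least $-O(r)$ and that the sum of these products is at most $r$. Hence

$$c_j(x)c_{j^*}(x)=O(r),\qquad j=1,\dots,2m. \tag{2.6}$$

In particular, $c_j(x)=O(r)$ for $j\in A\setminus B$. The definition of $r$ also gives, near $\bar u(\nu)$,

$$|c_j(x)|\le r\ \ (j\in B\setminus D),\qquad|\zeta_j|\le r\ \ (j\notin A),\qquad|\min\{\zeta_j,c_j(x)\}|\le r\ \ (j\in D).$$

Suppose that one of the estimates fails. Then there is a sequence of points $u\to\bar u(\nu)$, with $t>0$, along which its right-hand side with $M=1$ is of smaller order than its left-hand side. In each case $r=o(t)$. Passing to a subsequence, assume that $(\xi,\zeta)/t\to(\hat\xi,\hat\zeta)$ and that the set

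$$E=(A\setminus D)\cup\{j\in D\mid c_j(x)\le\zeta_j\}$$

is constant. Then

$$\langle g_j,\xi\rangle=O(r+t^2)\ \ (j\in E),\qquad \zeta_j=O(r)\ \ (j\notin E). \tag{2.7}$$

Dividing the relations above by $t$ and passing to the limit, we find that $(\hat\xi,\hat\zeta)$ is a nonzero solution of (2.1). Thus $\nu\in N$, which proves (2.3). By Lemma 2.1, both $c_l(x)/t$ and $c_{l^*}(x)/t$ have positive limits for some $l$. This proves (2.2).

In the remaining case, $r=o(t^2+t|\sigma|)$. Relation (2.6) with $j=l$ gives $t^2=O(r)$. Consequently $\sigma\ne0$ eventually, and $r=o(t|\sigma|)$. Multiply (2.5) by $\hat\xi$, and use (2.1) and the symmetry of $Q+\nu J$. This gives

$$\sigma J[\xi,\hat\xi]=\sum_j\zeta_j\langle g_j,\hat\xi\rangle-\sum_j\hat\zeta_j\langle g_j,\xi\rangle+O(r).$$

By (2.7), $\langle g_j,\hat\xi\rangle=0$ for $j\in E$ and $\hat\zeta_j=0$ for $j\notin E$. Using (2.7) again, both sums are $O(r)$. Division by $t\sigma$ now yields $J[\hat\xi,\hat\xi]=0$, which contradicts Lemma 2.1. ∎

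**Proposition 2.3.** *Let (A) hold. For $\nu\in N$ and a nonzero solution $(\hat\xi,\hat\zeta)$ of (2.1), there is $\kappa\ge0$ such that the points*

$$u=\bar u(\nu+\sigma)+t(\hat\xi,0,\hat\zeta),\qquad t>0,\quad\nu+\sigma\ge\bar\nu+\kappa t, \tag{2.8}$$

*satisfy $d(u)\ge t\|\hat\xi\|$ and $r(u)=O(t(t+|\sigma|))$ as $(t,\sigma)\to0$. Thus the two sides of (2.4) have the same order at these points. Moreover, $N$ is finite.*

*Proof.* The lower bound on $d(u)$ is clear. Choose $\kappa$ so that $\kappa c_{j^*}(\bar x)+\hat\zeta_j\ge0$ for $j\in A\setminus B$. For small $t$ we then have $\lambda_j\ge0$ and $c_j(x)=O(t^2)$ for $j\in\{0\}\cup(A\setminus D)$. For the inactive constraints, $\lambda_j=0<c_j(x)$. For $j\in D$, (2.1) gives $\min\{\lambda_j,c_j(x)\}=O(t^2)$. Finally, $L_x(u)=t\sigma J\hat\xi+O(t^2)$ by (2.5). This proves the estimate of $r(u)$.

Taking $\sigma=\kappa t$ shows that the bound $d=O(r)$ fails near every critical multiplier. By (2.3) and (2.4), for each $\nu\ge\bar\nu$ that bound holds near $\bar u(\nu')$ for all $\nu'\ge\bar\nu$ close to but different from $\nu$. Hence $N$ has no accumulation point. It is bounded by Lemma 2.1, so it is finite. ∎

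We next recall the step of [12]. Say that $I\subset\{1,\dots,2m\}$ *covers* if it contains $j$ or $j^*$ for every $j$. For such $I$, let $I^\circ=\{j\in I\mid j^*\notin I\}$. Associate with $u$ the pair $w=(x,\mu_I)$ given by

$$\mu_j=\lambda_j-\lambda_0c_{j^*}(x)\ \ (j\in I^\circ),\qquad\mu_j=\lambda_j\ \ (j\in I\setminus I^\circ). \tag{2.9}$$

Let $w^+=(x^+,\mu_I^+)$ be the Newton iterate from $w$ for the equation

$$\Theta_I(w):=\Big(f'(x)-\sum_{j\in I}\mu_jc_j'(x),\ c_I(x)\Big)=0.$$

Put

$$\lambda_0^+=\max\Big\{\lambda_0,\ 0,\ \max_{j\in I^\circ}\frac{-\mu_j^+}{c_{j^*}(x^+)}\Big\}. \tag{2.10}$$

Determine $\lambda_I^+$ from (2.9) written at the new point, and set the remaining components of $\lambda^+$ to zero. We denote the result by $T_I(u)=(x^+,\lambda^+)$. Iterating $T_I$ amounts to iterating Newton's method for $\Theta_I$.

**Lemma 2.4.** *Let (A) hold and let $\nu\ge\bar\nu$. Then $T_A$ is defined near $\bar u(\nu)$, and $d(T_A(u))=O(d(u)^2)$. Every neighborhood of $\bar u(\nu)$ contains a neighborhood $U$ with $T_A(U)\subset U$. For $u\in U$, the sequence $\{T_A^k(u)\}$ converges to a point of the ray, and the associated pairs converge quadratically to $\bar w=(\bar x,\bar\mu_A)$.*

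*Proof.* If $\langle g_j,\xi\rangle=0$ for all $j\in A$, then $\xi\in C$ and $J[\xi,\xi]=0$. Hence (A) implies that $\Theta_A'(\bar w)$ is nonsingular. The map (2.9) is locally Lipschitz and sends the ray to $\bar w$. Therefore

$$\|w-\bar w\|=O(d(u)),\qquad\|w^+-\bar w\|=O(\|w-\bar w\|^2).$$

Since $A^\circ=A\setminus B$, comparison of (2.10) with (1.2) gives

$$\lambda_0^+=\max\{\lambda_0,\bar\nu+O(d(u)^2)\},\qquad T_A(u)=\bar u(\max\{\lambda_0,\bar\nu\})+O(d(u)^2).$$

Take $U=\{u\mid|\lambda_0-\nu|\le\delta,\ d(u)\le\varepsilon\}$, with $\delta$ small and then $\varepsilon$ small. These relations show that $U$ is invariant and that $T_A$ at least halves $d$ on $U$. Along the iterates, $\lambda_0$ is nondecreasing and bounded, so the iterates converge. ∎

While the identified set stays fixed, both local algorithms of [12] generate the pairs $w^k$ associated with

$$u^{k+1}=T_{I(u^k)}(u^k). \tag{2.11}$$

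**Theorem 2.5.** *Let (A) hold and let $\nu\ge\bar\nu$.*

(a) *If $\theta<1/2$ or $\nu\notin N$, then $I(u)=A$ near $\bar u(\nu)$. For $u^0$ close enough to $\bar u(\nu)$, iteration (2.11) is well defined and $\{w^k\}$ converges quadratically to $\bar w$.*

(b) *If $\theta>1/2$ and $\nu\in N$, there are points $u$ arbitrarily close to $\bar u(\nu)$ at which $I(u)$ does not cover.*

*Proof.* In case (a), Theorem 2.2 gives $c_A(x)=O(r(u)^s)$ with $s>\theta$, where $s=1/2$ or $s=1$. Hence $A\subset I(u)$ near $\bar u(\nu)$. Inactive constraints are excluded because $r(u)\to0$. Lemma 2.4 now applies.

In case (b), take (2.8) with $\sigma=\kappa t$. Then $r(u)^\theta=o(t)$, so $I(u)$ contains neither of the indices $l,l^*$ of Lemma 2.1. ∎

Identification can also fail for $\theta=1/2$; see Example 4.2. Finiteness of $N$ depends on (1.4). For $f(x)=G(x)=x_1$ and $H(x)=x_2$, MPCC-LICQ holds at $0$, but $\xi=(0,1)$ and $\zeta=(\nu,0)$ solve (2.1) for every $\nu\ge0$.

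## 3. Globalization issues

The hybrid methods of [12] work as follows. If $k\ge1$ and the set $I(u^k)$ covers and equals $I(u^{k-1})$, the trial point $u^+=T_{I(u^k)}(u^k)$ is computed. It is accepted if

$$\|\Phi_{FB}(u^+)\|\le q\|\Phi_{FB}(u^k)\|, \tag{3.1}$$

where $q\in(0,1)$ is fixed. In all other cases an outer step is taken.

In [12, Algorithm 3.1], the outer method is arbitrary and resumes from its own last iterate. We write *SQP+AS* for the instance whose outer step is the full SQP step for (1.1), with the exact Hessian. As usual in local analysis, this step moves to the primal-dual stationary point of the subproblem nearest to the current iterate.

In [12, Algorithm 3.2], called *SNM-FB+AS*, the outer step is the semismooth Newton step for $\Phi_{FB}$. It is taken in full if it satisfies (3.1). Otherwise a linesearch step for $\|\Phi_{FB}\|^2$ is used.

Near a noncritical multiplier, identification is correct, and (2.3) and Lemma 2.4 give $r(T_A(u))=O(r(u)^2)$. The test (3.1) is therefore passed there. We now examine the finitely many remaining multipliers.

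### 3.1. Attraction of the outer methods

Let $\nu\in N$, and let $(\hat\xi,\hat\zeta)$ be a nonzero solution of (2.1). Fix $l$ as in Lemma 2.1, and scale the solution so that $\langle g_l,\hat\xi\rangle=1$. Put

$$E=\{j\in A\mid\langle g_j,\hat\xi\rangle=0\},\qquad V=\{\xi\mid\langle g_j,\xi\rangle=0\ \ (j\in E)\},\qquad\gamma=J[\hat\xi,\hat\xi]>0.$$

Note that $\hat\zeta_j=0$ for $j\notin E$. We call $\nu$ *simple* if $\nu>\bar\nu$ and the following conditions hold.

(S1) Every solution of (2.1) is a nonnegative multiple of $(\hat\xi,\hat\zeta)$.

(S2) $\hat\zeta_j>0$ for $j\in D\cap E$.

(S3) The restriction of the form $Q+\nu J$ to $V$ has kernel $\mathbf R\hat\xi$.

To see that this is the typical case, fix $G$, $H$, $\bar x$, and $\bar\mu$ with MPCC-LICQ, and vary $Q$ by adding quadratic forms in $x-\bar x$ to $f$.

**Proposition 3.1.** *The symmetric matrices $Q$ for which (1.4) holds, $\hat\nu>\bar\nu$, and $\hat\nu$ is not simple form a nowhere dense set of measure zero.*

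*Proof.* This set is semialgebraic by the Tarski–Seidenberg theorem, so it suffices to show that it has empty interior [1, Chapter 2]. Given such a $Q$, use the notation above with $\nu=\hat\nu$, and define a symmetric matrix $P$ by

$$P[\xi,\xi]=\operatorname{dist}(\xi,\mathbf R\hat\xi)^2+2\langle g_l,\xi\rangle\sum_{j\in D\cap E}\langle g_j,\xi\rangle .$$

On $C$, both $P$ and $Q+\hat\nu J$ are nonnegative, and $P$ vanishes exactly on $\mathbf R_+\hat\xi$. Replacing $Q$ by $Q+\varepsilon P$ with $\varepsilon>0$ therefore preserves (1.4) and $\hat\nu$. By Lemma 2.1 and MPCC-LICQ, it also ensures (S1). Since $P\hat\xi=\sum_{j\in D\cap E}g_j$, each $\hat\zeta_j$ with $j\in D\cap E$ increases by $\varepsilon$, which gives (S2).

For $\xi\in V$ and small $|s|$, the vector $\hat\xi+s\xi$ lies in $C$, and $Q+\hat\nu J$ takes the value $s^2(Q+\hat\nu J)[\xi,\xi]$ there. Thus this form is positive semidefinite on $V$. On $V$, the form $P$ is the squared distance to $\mathbf R\hat\xi$. This gives (S3). ∎

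Let $\nu$ be simple and put $\bar u=\bar u(\nu)$. Define

$$(a_j,b_j)=(c_j,\lambda_j)\ \text{ for }j\in E\cup\{0\},\qquad(a_j,b_j)=(\lambda_j,c_j)\ \text{ otherwise},$$

and let $\Psi=(L_x,a_0,\dots,a_{2m})$, a smooth selection of $\Phi_{NR}$. Set

$$v=(\hat\xi,0,\hat\zeta),\qquad e=(0,1,c^*(\bar x)),\qquad K=\operatorname{span}\{v,e\}.$$

The mapping $\Psi$ vanishes on the line $\bar u+\mathbf Re$. The inequality $\nu>\bar\nu$ and (S2) imply

$$b_j(\bar u)>0\ \ (j\notin D),\qquad b_j(\bar u)=b_j'(\bar u)e=0<b_j'(\bar u)v\ \ (j\in D). \tag{3.2}$$

For $\rho\in(0,1]$, consider the points

$$u=\bar u+t(z+y),\qquad z\in K,\quad y\in K^\perp,\quad 0<t<\rho,\quad\|z-v\|<\rho,\quad\|y\|<\rho. \tag{3.3}$$

Call such a point *flat* if $\|y\|<\rho t$.

**Lemma 3.2.** *Let (A) hold, let $f,G,H$ be $C^4$, and let $\nu$ be simple. There is $M>0$ with the following property for all small $\rho$. The SQP step from any point (3.3), and the full SNM-FB step from any flat point, are uniquely defined and produce $u^+=\bar u+\frac t2(z^++y^+)$ with $z^+\in K$, $y^+\in K^\perp$, and*

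$$\|z^+-z\|\le M(t+\|y\|),\qquad\|y^+\|\le Mt(t+\|y\|). \tag{3.4}$$

*As $\rho\to0$, both $r(u)/t^2$ and $\|\Phi_{FB}(u)\|/t^2$ tend to $R=\frac12\|\Psi''(\bar u)[v,v]\|>0$, uniformly over flat points.*

*Proof.* For a smooth map $\chi$, write $\ell_\chi(u')=\chi(u)+\chi'(u)(u'-u)$.

*Step 1: the Jacobian of $\Psi$.* By (1.3), $\Psi'(\bar u)(\xi,0,\zeta)=0$ means that

$$(Q+\nu J)\xi=\sum_j\zeta_jg_j,\qquad\xi\in V,\qquad\zeta_j=0\ \ (j\notin E).$$

The row of $a_0$ is redundant, since $g_0$ is a combination of the $g_j$ with $j\in A\setminus B\subset E$. Thus (S3) and MPCC-LICQ give $\ker\Psi'(\bar u)=K$. Differentiating $\Psi'(\bar u+se)v$ in $s$ gives $\Psi''(\bar u)[v,e]=(J\hat\xi,0)$.

Consider the following fixed linear combination of the components of $\Psi$:

$$\psi=-a_0-\sum_{j\in A\setminus B}c_{j^*}(\bar x)a_j=\langle G(x)-G(\bar x),\,H(x)-H(\bar x)\rangle. \tag{3.5}$$

It depends only on $x$, and $\psi(\bar x)=0$, $\psi'(\bar x)=0$, $\psi''(\bar x)=J$. Since $\gamma>0$, it follows that $R>0$.

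We claim that the map

$$(h_1,h_2)\mapsto\Psi'(\bar u)h_1+\Psi''(\bar u)[v,h_2]$$

is injective on $K^\perp\times K$. Suppose it vanishes at $h_1=(\xi,0,\zeta)+s'e$ and $h_2=\alpha v+se$. Taking the combination (3.5) gives $\alpha\gamma=0$. Hence $\xi\in V$, $\zeta$ is supported on $E$, and

$$(Q+\nu J)\xi-\sum_j\zeta_jg_j+sJ\hat\xi=0.$$

Multiplying by $\hat\xi$ gives $s\gamma=0$. Thus $h_2=0$, and then $h_1=0$.

For $h=h_1+h_2$ and $u$ as in (3.3),

$$\Psi'(u)h=\big(\Psi'(\bar u)+O(\rho)\big)h_1+\big(\Psi''(\bar u)[v]+O(\rho)\big)(th_2).$$

For small $\rho$, the claim therefore yields

$$\|h_1\|+t\|h_2\|=O(\|\Psi'(u)h\|),\qquad\|\Psi'(u)^{-1}\|=O(1/t). \tag{3.6}$$

*Step 2: inexact Newton steps.* Taylor expansion at $\bar u$, with $\Psi'(\bar u)z=0$, gives

$$\ell_\Psi(\bar u+tz/2)=-\tfrac12t^2\Psi''(\bar u)[z+y,y]+O(t^3).$$

Apply (3.6) to $h=u^+-\bar u-tz/2$. It follows that (3.4) holds for any $u^+$ with

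$$\ell_\Psi(u^+)=O(t^3). \tag{3.7}$$

*Step 3: SQP.* The primal-dual stationary points $u'$ of the subproblem are characterized by

$$\ell_{L_x}(u')=0,\qquad\min\{\ell_{a_j}(u'),\ell_{b_j}(u')\}=0,\quad j=0,\dots,2m. \tag{3.8}$$

Let $u^+$ be the unique solution of $\ell_\Psi(u^+)=0$. By (3.2) and (3.4), all $\ell_{b_j}(u^+)$ are positive for small $\rho$. Thus $u^+$ solves (3.8).

Suppose that, for arbitrarily small $\rho$, there is another solution $u'$ with $\|u'-u\|\le\|u^+-u\|=O(t)$. Along a sequence with $\rho\to0$, we may assume that $(u'-\bar u)/t\to(\xi,0,\zeta)+se$. For $j\notin D$ we eventually have $\ell_{b_j}(u')>0$, so $\ell_{a_j}(u')=0$. Dividing (3.8) by $t$ and passing to the limit shows that $(\xi,\zeta)$ solves (2.1). By (S1), it equals $\alpha(\hat\xi,\hat\zeta)$.

Only indices outside $D$ occur in (3.5), so $\ell_\psi(u')=0$. Dividing by $t^2$ and passing to the limit gives $\gamma/2+(\alpha-1)\gamma=0$, that is, $\alpha=1/2$. By (3.2), $\ell_{b_j}(u')>0$ for $j\in D$ as well. Hence $\ell_\Psi(u')=0$ and $u'=u^+$, a contradiction.

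*Step 4: SNM-FB and the residuals.* At a flat point,

$$\Psi(u)=t^2\big(\tfrac12\Psi''(\bar u)[v,v]+O(\rho)\big).$$

Thus $a_j=O(t^2)$, while by (3.2) each $b_j$ is at least a fixed positive multiple of $t$. Consequently $\Phi_{NR}(u)=\Psi(u)$ and $\phi(a_j,b_j)=-a_j+O(t^3)$. This proves the assertion about the residuals.

Moreover, $\Phi_{FB}$ is smooth near $u$, and at $(a_j,b_j)$ we have $\phi_a=-1+O(t)$ and $\phi_b=O(a_j^2/b_j^2)$. By the identity $\phi=a\phi_a+b\phi_b$, the Newton equations for $\Phi_{FB}$ are equivalent to

$$\ell_{L_x}(u^+)=0,\qquad\ell_{a_j}(u^+)+\omega_j\ell_{b_j}(u^+)=0,\qquad\omega_j=\phi_b/\phi_a.$$

Here $\omega_j=O(t^2)$ and $\omega_jb_j=O(t^3)$. The system therefore has the form

$$\big(\Psi'(u)+O(t^2)\big)(u^+-u)=-\Psi(u)+O(t^3).$$

By (3.6), it has a unique solution, and $u^+-u=O(t)$. Hence (3.7) holds. ∎

**Theorem 3.3.** *Under the assumptions of Lemma 3.2, each of SQP and full-step SNM-FB has an open set of starting points, with $\bar u$ in its closure, from which*

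$$u^k\to\bar u,\qquad\frac{\|x^{k+1}-\bar x\|}{\|x^k-\bar x\|}\to\frac12. \tag{3.9}$$

*For SQP, the set contains the intersection of an open cone with vertex $\bar u$ and a ball centered at $\bar u$.*

*Proof.* Fix any sufficiently small $\rho$, and choose $\rho'>0$ with $(1+8M)\rho'<\rho$. Start at any point (3.3) with $t$, $\|z-v\|$, and $\|y\|$ less than $\rho'$. For SNM-FB, require also that $\|y\|<\rho t$. These starting sets have the stated form.

Let $t_k=2^{-k}t_0$ and $s_k=t_k+\|y_k\|$. Since $Mt_k<1/8$, induction using (3.4) gives

$$s_{k+1}\le\tfrac34s_k,\qquad\|z_k-v\|<(1+8M)\rho'<\rho,\qquad\|y_{k+1}\|\le4M\rho't_{k+1}<\rho t_{k+1}.$$

Thus all iterates satisfy (3.3), and those with $k\ge1$ are flat. Moreover, $y_k\to0$, and $z_k$ converges to a vector close to $v$. The primal part of that vector is nonzero, which gives (3.9). ∎

### 3.2. Rejection of the active-set step

For $\beta\ge0$, replace the objective by

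$$f_\beta(x)=f(x)+\tfrac\beta3c_l(x)^3.$$

The added term is nonnegative on the feasible set. It changes no derivative of order at most two at $\bar x$, so it preserves (A), the ray, the set $N$, and simplicity.

**Theorem 3.4.** *Let (A) hold, let $f,G,H$ be $C^4$, and let $\nu$ be simple. There is $\beta_0\ge0$ with the following property. Suppose that either*

(a) *$\theta\in(1/2,1)$ and $\beta\ge0$, or*

(b) *$\theta\in(0,1/2]$ and $\beta\ge\beta_0$.*

*Apply SQP+AS with any $q\in(0,1)$, or SNM-FB+AS with any $q\in(1/4,1)$, to the problem with objective $f_\beta$. Then there is a set of starting points as described in Theorem 3.3 from which no active-set step is ever accepted and (3.9) holds. In case (a), $I(u^k)$ does not cover for any $k\ge1$. In case (b),*

$$I(u^k)=A,\qquad\|\Phi_{FB}(T_A(u^k))\|>\|\Phi_{FB}(u^k)\|\qquad\text{for all }k\ge1.$$

*Proof.* It suffices to prove the last two assertions at all flat points, for small $\rho$. Indeed, no active-set step is tried at $k=0$, and the later iterates in Theorem 3.3 are flat. Along the SNM-FB iterates, the ratio of consecutive residuals is arbitrarily close to $1/4$ by Lemma 3.2. The full SNM-FB steps therefore satisfy (3.1).

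In case (a), $r(u)^\theta=o(t)$, while $c_l(x)$ and $c_{l^*}(x)$ are at least a positive multiple of $t$. Hence $I(u)$ does not cover.

Consider case (b). Below, $o(\cdot)$ refers to $\rho\to0$ with $\beta$ fixed, and $O(1)$ denotes a quantity bounded independently of $\beta$. The gradient of the added term is $\beta c_l(x)^2c_l'(x)$. Since $\langle g_l,\hat\xi\rangle=1$, it adds $\beta(g_l,0)$ to $\frac12\Psi''(\bar u)[v,v]$. The constant in Lemma 3.2 is therefore

$$R_\beta=\beta\|g_l\|+O(1). \tag{3.10}$$

For large $\beta$ we have $\sqrt{R_\beta}>\max_{j\in A}\langle g_j,\hat\xi\rangle$. For small $\rho$ it follows that $c_j(x)\le r(u)^{1/2}\le r(u)^\theta$ for $j\in A$, and hence that $I(u)=A$.

We now compute $u^+=T_A(u)$. The pair (2.9) satisfies $w=\bar w+t\hat w+o(t)$, where $\hat w$ has primal part $\hat\xi$ and does not depend on $\beta$. The error of the Newton step is

$$w^+-\bar w=\tfrac12t^2\,\Theta_A'(\bar w)^{-1}\Theta_A''(\bar w)[\hat w,\hat w]+o(t^2).$$

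The cubic term leaves $\Theta_A'(\bar w)$ unchanged and adds $\beta(g_l,0)$ to $\frac12\Theta_A''(\bar w)[\hat w,\hat w]$. If $\mathbf 1_l$ is the $l$th coordinate vector, then $\Theta_A'(\bar w)(0,-\mathbf 1_l)=(g_l,0)$. Also, $\lambda_0^+=\lambda_0$ because $\nu>\bar\nu$. Thus

$$u^+=\bar u(\lambda_0)+t^2(\xi^0,\,0,\,\zeta^0-\beta\mathbf 1_l)+o(t^2),$$

with $\xi^0$ and $\zeta^0$ independent of $\beta$. By (2.5),

$$L_x(u^+)/t^2=\beta g_l+O(1)+o(1).$$

Since $l\in D$, and $\phi$ is Lipschitz and positively homogeneous with $\phi(-1,0)=2$, we also have

$$\phi(\lambda_l^+,c_l(x^+))/t^2=2\beta+O(1)+o(1).$$

Consequently,

$$\|\Phi_{FB}(u^+)\|/t^2\ge\beta\sqrt{\|g_l\|^2+4}-O(1)-o(1).$$

Comparison with (3.10) completes the proof, on choosing first $\beta$ large and then $\rho$ small. ∎

Some restriction like the one on $\beta$ in case (b) is unavoidable. If $f$ is quadratic and $G,H$ are affine, then $T_A$ produces an exact solution. On the other hand, the cubic coefficients need not be large; see Example 4.1. The theorem makes no assertion about critical multipliers that are not simple.

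### 3.3. A corrected hybrid method

Near a critical multiplier, the residual can be as small as $d^2$, which is also the order of the error after one active-set step. A second step reduces the error to $O(d^4)$.

**Algorithm 3.1.**

**Preliminary step.** Choose $\theta\in(0,1/2)$, $q\in(0,1)$, and $u^0$. Put $k=0$, and regard $u^0$ as an outer iterate.

**Identification step.** Compute $I=I(u^k)$ by (1.5). If $I$ does not cover, go to the outer step.

**Active-set step.** Compute $u^+=T_I(u^k)$. If it is undefined, go to the outer step. If it satisfies (3.1), put $u^{k+1}=u^+$, increase $k$, and return to the identification step.

**Correction step.** Replace $u^+$ by $T_I(u^+)$. If this point is defined and satisfies (3.1), put $u^{k+1}=u^+$, increase $k$, and return to the identification step.

**Outer step.** Perform the outer step of [12, Algorithm 3.1], including its return to the last outer iterate, or that of [12, Algorithm 3.2]. The same choice is used throughout. Return to the identification step.

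The global convergence arguments of [12] are unaffected, because every accepted point still satisfies (3.1). With the first outer step, either some run of accepted steps is infinite and $\Phi_{FB}(u^k)\to0$, or the retained trajectory is that of the outer method. With the second, $\|\Phi_{FB}(u^k)\|$ is nonincreasing. It then either tends to zero, or all late iterates come from the outer method.

**Theorem 3.5.** *Suppose that a trajectory of Algorithm 3.1 has an accumulation point $(\bar x,\bar\lambda)$, where $\bar x$ satisfies (A) and $\bar\lambda$ is any associated Lagrange multiplier. Then the outer step is used only finitely often, the whole trajectory converges to $(\bar x,\bar\lambda)$, and the pairs $w^k$ converge quadratically to $(\bar x,\bar\mu_A)$.*

*Proof.* Near $(\bar x,\bar\lambda)$, Theorems 2.2 and 2.5 give $d(u)^2=O(\|\Phi_{FB}(u)\|)$ and $I(u)=A$. By Lemma 2.4 and the local Lipschitz continuity of $\Phi_{FB}$,

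$$\|\Phi_{FB}(T_A^2(u))\|=O\big(d(T_A^2(u))\big)=O(d(u)^4)=O(\|\Phi_{FB}(u)\|^2).$$

Choose the invariant neighborhood $U$ of Lemma 2.4 so small that, on $U$, we have $I(u)=A$ and the left-hand side is at most $q\|\Phi_{FB}(u)\|$. Some iterate $u^{k_0}$ lies in $U$. From then on, $u^{k+1}$ is either $T_A(u^k)$ or $T_A^2(u^k)$. The rest of the trajectory is thus a subsequence of $\{T_A^j(u^{k_0})\}$, and Lemma 2.4 gives the assertions. ∎

Estimate (2.2) offers another remedy. If $\|\min\{G(x),H(x)\}\|$ is added to the residuals in (1.5) and (3.1), they become equivalent to $d$ near every multiplier. A single active-set step then passes the test there, for any $\theta\in(0,1)$. By Theorem 3.4, however, such a step can increase $\|\Phi_{FB}\|$, so this variant gives up the monotonicity on which SNM-FB+AS relies.

## 4. Examples

The following examples can be checked by hand. In all of them $\bar x=0$, $\bar\mu=0$, $\bar\nu=0$, and (A) holds.

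*Example 4.1.* Add cubic terms to the test problem `ralph2` discussed in [12]:

$$f(x)=x_1^2+x_2^2-4x_1x_2+x_1^3+x_2^3,\qquad G(x)=x_1,\qquad H(x)=x_2.$$

Here $N=\{2\}$, and this value is simple with $\hat\xi=(1,1)$. Take $\theta=1/2$, the value used in the experiments of [12]. Let $x=(t,t)$ with $0<t\le1$, and let $\lambda=(2,0,0)$.

The SQP subproblem is strictly convex and returns $x=(t/2,t/2)$ with the same $\lambda$. Since $r(u)=\sqrt{19}\,t^2$, both constraints are identified as active. The active-set step gives

$$x^+=0,\qquad\lambda^+=(2,-3t^2,-3t^2),$$

and

$$\|\Phi_{FB}(u)\|^2<20t^4,\qquad\|\Phi_{FB}(u^+)\|^2=90t^4.$$

Thus, at every iteration after the first, SQP+AS computes the exact primal solution and discards it, because the residual more than doubles. The correction step of Algorithm 3.1 gives the exact KKT pair $\bar u(2)$.

*Example 4.2.* Let $f(x)=x_1^2+x_2^2-4x_1x_2$, $G(x)=2x_1$, and $H(x)=x_2$. At $x=(t,t)$ with $t>0$ and $\lambda=(1,0,0)$, we have $r(u)=2t^2$ and $G(x)=2t>r(u)^{1/2}$. Hence $I(u)\ne A$ for $\theta=1/2$ at points arbitrarily close to the ray. The strict inequality $\theta<1/2$ in Theorem 2.5(a) therefore cannot be relaxed.

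*Example 4.3.* The set $N$ can be exponentially large. The construction adapts the rank-one examples known for Pareto eigenvalues; see [17] for that notion. Let $x=(y,z)\in\mathbf R^m\times\mathbf R^m$, $G(x)=y$, $H(x)=z$, and

$$f(x)=\tfrac14s^2-2^m\langle y,z\rangle,\qquad s=\sum_{i=1}^m(2^{i-1}y_i+z_i).$$

With $\tau=2^m-\nu$ and $\xi=(y,z)$, system (2.1) becomes

$$\min\{y_i,\ 2^{i-2}s-\tau z_i\}=0,\qquad\min\{z_i,\ s/2-\tau y_i\}=0,\qquad i=1,\dots,m.$$

For a nonzero solution, $s>0$, and $y_i>0$ if and only if $z_i>0$. On the nonempty set $S$ of such indices, $y_i=s/(2\tau)$ and $z_i=2^{i-1}y_i$. Substitution into the definition of $s$ gives $\tau=\sum_{i\in S}2^{i-1}$. Conversely, each nonempty $S$ gives a solution. Therefore

$$N=\{1,2,\dots,2^m-1\}.$$

Each of these values determines $S$, which gives (S1). Outside $S$, the components of $\hat\zeta$ are positive multiples of $s$, which gives (S2). On $V$, the form $Q+\nu J$ is a rank-one perturbation of the nonsingular form $-\tau J$, which gives (S3). Thus all $2^m-1$ critical multipliers are simple, and Theorems 3.3 and 3.4 apply at each of them.
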